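\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\convw}{\rightsquigarrow}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}

\title{A Single Variance Break Is Least Favourable\\ for the Self-Normalized CUSUM Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

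\begin{document}
\maketitle

\begin{abstract}
If the long-run variance of a time series changes over time, the null limit of the CUSUM statistic depends on the entire variance profile. We determine the worst profile. Among all profiles with a given average and given lower and upper bounds, the one that jumps once between the bounds yields the stochastically largest limit, so it is least favourable at all levels simultaneously. Without any bounds, the standardized limit lies between the Kolmogorov distribution and the law of the maximal modulus of a Brownian motion, and both comparisons are sharp. Together with the bivariate partial sum process of Heinrichs (2025), this gives the smallest valid critical values for a self-normalized CUSUM test under an arbitrary time-varying long-run variance. The test is consistent against abrupt, gradual and multiple changes. The proof rests on a new inequality for the Brownian bridge: among all trends that vanish at the endpoints and have slopes in a given interval, the tent maximizes the probability of leaving a symmetric band.
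\end{abstract}

\section{Introduction}\label{sec:intro}

Long records of temperatures, prices or physiological signals rarely have a constant noise level. A test for changes in their mean should therefore keep its level when the variance and the serial dependence change. We consider the model
\begin{equation}\label{eq:model}
X_{i,n}=\mu(i/n)+\eps_{i,n},\qquad i=1,\dots,n,
\end{equation}
with centered errors, and the hypotheses
\begin{equation}\label{eq:hyp}
H_0:\ \mu\text{ is constant}\qquad\text{vs.}\qquad H_1:\ \mu\text{ is not almost everywhere constant}.
\end{equation}
The standard tool, which goes back to \citet{page}, is the CUSUM statistic. For stationary errors, its null limit is a multiple of the Kolmogorov distribution. The unknown factor can be estimated, or removed by self-normalization as in \citet{shaozhang}. For locally stationary errors with local long-run variance $\sigma^2(\cdot)$, the null limit is $\|\sigma\|\,T_\sigma$, where $\|\sigma\|^2=\int_0^1\sigma^2(z)\diff z$ and
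\begin{equation}\label{eq:T}
T_\sigma=\frac{1}{\|\sigma\|}\sup_{s\in[0,1]}\bigg|\int_0^s\sigma(z)\diff B(z)-s\int_0^1\sigma(z)\diff B(z)\bigg|,
\end{equation}
for a Brownian motion $B$. The law of $T_\sigma$ depends on the shape of $\sigma$. It is well known that a neglected change in variance distorts the size of change point tests \citep[see, e.\,g.,][]{pitarakis}. The usual remedy is to estimate the limiting law, by a bootstrap \citep{zhou,pesta} or through its covariance function \citep{gorecki}.

A second line of work looks for critical values that do not depend on the data. Building on a permutation of \citet{heinrichsdette}, \citet{heinrichs} introduced a bivariate partial sum process, which supplies a self-normalizer proportional to $\|\sigma\|$. For the hypothesis $\mu\equiv0$, he obtained a pivotal test from the identity $\sup_s|\int_0^s\sigma\diff B|\eqd\|\sigma\|\sup_s|B(s)|$. He pointed out that the underlying time change is incompatible with the linear centering in \eqref{eq:T}, and his result for \eqref{eq:hyp} assumes that $\sigma$ is constant. \citet{heinrichsmies} control the level for varying $\sigma$ by replacing the CUSUM statistic with the distance of the partial sums from the closest affine function. This distance is bounded, path by path, by the maximum of the centered partial sums. Their main test is designed for step functions. For general alternatives, their Section~2.4 outlines a version that uses the bivariate process.

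These works leave the family of laws in \eqref{eq:T} itself unexplored. We ask how large $T_\sigma$ can be, and which variance profile is the worst. It is not clear that a single worst profile exists. The variance of the process in \eqref{eq:T} at a time $s<1/2$ is largest if the noise is concentrated early, and at a time $s>1/2$ if it is concentrated late. The worst case might also depend on the level of the test. Nevertheless, we show that among all profiles with
\[
\lambda\|\sigma\|^2\le\sigma^2\le\kappa\|\sigma\|^2,
\]
a single jump between the two bounds makes $T_\sigma$ stochastically largest. In particular, for every $\sigma$ and every $x>0$,
\begin{equation}\label{eq:envelope}
\pr\Big(\sup_{s\in[0,1]}|B(s)-sB(1)|>x\Big)\le\pr(T_\sigma>x)\le\pr\Big(\sup_{s\in[0,1]}|B(s)|>x\Big),
\end{equation}
and neither bound can be improved. Thus the identity used by \citet{heinrichs} survives the centering as an inequality, and his critical value for $\mu\equiv0$ is exactly the smallest one that is valid for the self-normalized CUSUM test of \eqref{eq:hyp} under all profiles. With a common normalizer, this test rejects whenever the one outlined by \citet{heinrichsmies} does.

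To our knowledge, no least favourable profile for the CUSUM statistic was known. The closest result in spirit is the theorem of \citet{bakirov} on the $t$-statistic under unequal variances, used by \citet{ibragimov}. There, equal variances are the worst case at the usual levels, whereas here they are the best. Our main step is an extremal property of two-sided crossing probabilities of a Brownian bridge with trend. For one boundary, such probabilities are monotone in the trend, and bounds are available in terms of concave majorants \citep{bischoff}. For two boundaries, this monotonicity is lost.

Section~\ref{sec:main} states the comparison theorems, and Section~\ref{sec:test} applies them to testing. Section~\ref{sec:numerical} evaluates the least favourable laws. A conclusion follows in Section~\ref{sec:conclusion}, and the proofs are collected in Section~\ref{sec:proofs}.

We write $\convw$ for weak convergence, $\eqd$ for equality in law, and $U\lest V$ if $\pr(U>x)\le\pr(V>x)$ for all $x$. Further, $\beta$ and $\tilde\beta$ are Brownian bridges on $[0,1]$ and $Z$ is standard normal, all independent. The density of $\mathcal N(0,t)$ is $\varphi_t$, and $\Phi$ is the standard normal distribution function.

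\section{Least Favourable Variance Profiles}\label{sec:main}

We first recall the process of \citet{heinrichs}. For a block length $b_n$, let $\ell_n=\lfloor n/b_n\rfloor$. Define a permutation of $\{1,\dots,n\}$ by
\[
\pi_{(k-1)\ell_n+j}=(j-1)b_n+k,\qquad 1\le k\le b_n,\quad 1\le j\le\ell_n,
\]
and $\pi_i=i$ for $i>b_n\ell_n$. The bivariate partial sum process is
\[
S_n(t,s)=\frac1n\sum_{i=1}^{\lfloor tn\rfloor}X_{\pi_i,n}\,\id(\pi_i\le sn),\qquad t,s\in[0,1].
\]
Its margin $S_n(1,\cdot)$ is the usual partial sum process.

\begin{assumption}\label{ass:sheet}
It holds that $b_n\to\infty$ and $b_n^2/n\to0$. There is a non-negative $\sigma\in L^2([0,1])$ with $\|\sigma\|>0$, such that $\sqrt n(S_n-\ex[S_n])\convw G$ in the supremum norm, where $G$ is a continuous centered Gaussian process with
\[
\operatorname{Cov}\big(G(t,s),G(t',s')\big)=(t\wedge t')\int_0^{s\wedge s'}\sigma^2(z)\diff z.
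\]
\end{assumption}

\begin{assumption}\label{ass:mean}
The function $\mu$ may depend on $n$. Its supremum norm and its total variation $\mathrm{TV}(\mu)$ are bounded uniformly in $n$.
\end{assumption}

\begin{remark}\label{rem:assumptions}
Assumption~\ref{ass:sheet} is the conclusion of Theorem~5 of \citet{heinrichs}. For $b_n=\lfloor n^{1/3}\rfloor$, that theorem covers errors $\eps_{i,n}=H(i/n,(\eta_j)_{j\le i})$ with i.i.d.\ innovations $\eta_j$, provided that $H$ is $L^2$-Lipschitz in time, has bounded fourth moments, a Lipschitz long-run variance, and an $L^2$ physical dependence measure of order $i^{-p}$ for some $p>4$. An example is $\eps_{i,n}=\sigma(i/n)\eta_i$ with Lipschitz $\sigma$ and standard normal $\eta_i$. Assumption~\ref{ass:mean} holds for every fixed piecewise Lipschitz function. The two assumptions are needed only for the tests in Section~\ref{sec:test}.
\end{remark}

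For $0\le\lambda<1<\kappa\le\infty$, let $\Sc(\lambda,\kappa)$ be the set of non-negative $\sigma\in L^2([0,1])$ with $\|\sigma\|>0$ and $\lambda\le\sigma^2/\|\sigma\|^2\le\kappa$ almost everywhere. The class $\Sc(0,\infty)$ contains every profile. Define
\begin{equation}\label{eq:Tstar}
T_{\lambda,\kappa}=\|\beta+Zh_{\lambda,\kappa}\|_\infty,\qquad
h_{\lambda,\kappa}(u)=\min\big\{(1-\kappa^{-1})u,\ (\lambda^{-1}-1)(1-u)\big\},
\end{equation}
where the second entry of the minimum is omitted if $\lambda=0$. Note that $T_{0,\infty}\eqd\|B\|_\infty$.

\begin{theorem}\label{thm:main}
Let $0\le\lambda<1<\kappa\le\infty$. For every $\sigma\in\Sc(\lambda,\kappa)$,
\[
\|\beta\|_\infty\ \lest\ T_\sigma\ \lest\ T_{\lambda,\kappa}.
\]
The lower bound is attained by constant profiles. If $\kappa<\infty$, the upper bound is attained by
\begin{equation}\label{eq:break}
\sigma_*^2(z)=\kappa\,\id(z\le\tau)+\lambda\,\id(z>\tau),\qquad \tau=\frac{1-\lambda}{\kappa-\lambda}.
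\end{equation}
In all cases, there are positive Lipschitz functions $\sigma_m\in\Sc(\lambda,\kappa)$ with $T_{\sigma_m}\convw T_{\lambda,\kappa}$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item For Gaussian data, the upper bound holds in finite samples. Let $X_i\sim\mathcal N(\mu_0,v_i)$ be independent, with $\lambda\le nv_i/\sum_jv_j\le\kappa$. Taking $\sigma^2=v_i$ on $((i-1)/n,i/n]$ and restricting the supremum in \eqref{eq:T} to the grid gives
\[
\Big(\sum_{i=1}^n v_i\Big)^{-1/2}\max_{k\le n}\Big|\sum_{i=1}^k(X_i-\bar X_n)\Big|\lest T_{\lambda,\kappa}.
\]
\item The theorem fails if the supremum in \eqref{eq:T} is replaced by the $L^2$-norm. For $\|\sigma\|=1$, the squared $L^2$-norm has expectation $\int_0^1(\frac13-z(1-z))\sigma^2(z)\diff z$. This is strictly larger if the period of high variance is divided between both ends of $[0,1]$ than it is for \eqref{eq:break}.
\end{enumerate}
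\end{remark}

After a time change, $T_\sigma$ takes the form $\|\beta+Zh\|_\infty$, where $h$ is the difference between variance time and real time. Bounds on $\sigma^2$ become bounds on the slope of $h$. The lower bound in Theorem~\ref{thm:main} is then an instance of the inequality of \citet{anderson}. The upper bound follows from the next result, applied conditionally on $Z$.

\begin{theorem}\label{thm:tent}
Let $\theta_1,\theta_2>0$, and let $h$ be a Lipschitz function on $[0,1]$ with $h(0)=h(1)=0$ and $-\theta_2\le h'\le\theta_1$ almost everywhere. Then
\[
\|\beta+h\|_\infty\lest\|\beta+h_*\|_\infty,\qquad\text{where } h_*(u)=\min\{\theta_1u,\ \theta_2(1-u)\}.
\]
\end{theorem}

We derive Theorem~\ref{thm:tent} from two lemmas on a Brownian motion with drift in an interval. Fix $x>0$ and put $I=[-x,x]$. For a step function $f$ on $[0,T]$, $T>0$, let $p_f$ be the density at time $T$ of the process $B(t)+\int_0^tf$, killed when it leaves $I$. We write $[c]_t$ for the function with constant value $c$ on an interval of length $t$, and juxtaposition denotes concatenation. Below, $f_1$ and $f_2$ are step functions that may have length zero.

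\begin{lemma}\label{lem:insert}
Let $f=f_1f_2$ be non-negative and of positive length, and let $g=f_1[0]_\delta f_2$ with $\delta>0$. Then, for all $y,y'\in(-x,x)$ with $y\le-|y'|$,
\[
\frac{p_g(y)}{p_f(y)}\ge\frac{p_g(y')}{p_f(y')}.
\]
\end{lemma}

\begin{lemma}\label{lem:slide}
Let $\theta,d,L>0$, and let $f_1,f_2$ take values in $[0,\theta]$. For $s\in[0,L]$, put $g_s=f_1[0]_s[\theta]_d[0]_{L-s}f_2$. Then
\[
p_{g_s}(0)\ge\min\{p_{g_0}(0),\ p_{g_L}(0)\}.
\]
\end{lemma}

By Lemma~\ref{lem:slide}, a period of maximal drift can be moved to one end of the surrounding period of minimal drift without increasing the probability of staying in $I$. The move reduces the number of switches, and repeating it leads to the tent.

\section{Detecting Changes under a Varying Long-Run Variance}\label{sec:test}

Define the CUSUM statistic and its self-normalizer by
\[
U_n=\sup_{s\in[0,1]}|S_n(1,s)-sS_n(1,1)|,\qquad
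D_n=\max_{0\le k\le b_n}\Big|S_n\big(\tfrac{k\ell_n}{n},1\big)-\tfrac{k}{b_n}S_n\big(\tfrac{b_n\ell_n}{n},1\big)\Big|.
\]
Up to the centering weights, $D_n$ is the normalizer in Corollary~8 of \citet{heinrichs}. The weights $k/b_n$ are chosen so that a constant mean cancels exactly. Let $c_{1-\alpha}(\lambda,\kappa)$ be the $(1-\alpha)$-quantile of $T_{\lambda,\kappa}/\|\tilde\beta\|_\infty$, for $\alpha\in(0,1)$. We reject $H_0$ if
\begin{equation}\label{eq:rule}
U_n>c_{1-\alpha}(\lambda,\kappa)\,D_n.
\end{equation}

\begin{corollary}\label{cor:test}
Let Assumptions~\ref{ass:sheet} and~\ref{ass:mean} hold with $\sigma\in\Sc(\lambda,\kappa)$.
\begin{enumerate}
\item Under $H_0$, the rejection probability of \eqref{eq:rule} converges to a limit that is at most $\alpha$. If $\kappa<\infty$ and $\sigma=\sigma_*$, the limit equals $\alpha$.
\item If $c_{1-\alpha}(\lambda,\kappa)$ is replaced by any smaller constant, this limit exceeds $\alpha$ for some positive Lipschitz profile in $\Sc(\lambda,\kappa)$.
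\item The rejection probability tends to one if $\sqrt n\sup_s|\int_0^s\mu-s\int_0^1\mu|\to\infty$. In particular, the test is consistent against every fixed alternative in $H_1$ of bounded variation.
\end{enumerate}
\end{corollary}

The choice $(\lambda,\kappa)=(0,\infty)$ requires no knowledge of $\sigma$. Its critical value is the quantile of $\|B\|_\infty/\|\tilde\beta\|_\infty$ with independent numerator and denominator, which is the one used by \citet{heinrichs} for $\mu\equiv0$. Any prior bound on the variance can be used to lower it, by Theorem~\ref{thm:main}.

\begin{remark}
\begin{enumerate}
\item \citet[Section~2.4]{heinrichsmies} combine the critical value $c_{1-\alpha}(0,\infty)$ with the numerator $N_n=\inf_{c\in\R}\sup_s|S_n(1,s)-cs|$. Since $N_n\le U_n$, the rule \eqref{eq:rule} rejects on every sample on which $N_n>c_{1-\alpha}(0,\infty)D_n$. For one jump of height $a$ at $s_0\in(0,1)$, the two numerators converge in probability to
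\[
\frac{|a|s_0(1-s_0)}{1+s_0}\qquad\text{and}\qquad|a|s_0(1-s_0),
\]
so the signal grows by the factor $1+s_0$. Their pathwise argument does not apply to $U_n$, which can be almost twice as large as the maximum of the centered partial sums.
\item Remark~10 of \citet{heinrichs} discusses the use of his test for \eqref{eq:hyp} when $\sigma$ varies. That test is not valid for all profiles. After scaling, its null limit is the ratio of two independent copies of $\|W\|_\infty$, where $W(t)=\int_0^t(t/2-z)\sigma(z)\diff B(z)$. For $\sigma^2=\tau^{-1}\id_{[0,\tau]}$, we have $W(t)=\frac t2\int_0^1\sigma\diff B+O_\pr(\tau)$ uniformly in $t$. As $\tau\to0$, the ratio therefore tends to the modulus of a Cauchy variable. The critical value is the $(1-\alpha)$-quantile of an integrable variable and hence is $o(1/\alpha)$. So the level is exceeded for small $\alpha$ and sufficiently small $\tau$.
\end{enumerate}
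\end{remark}

\subsection{Local Alternatives}

If the trend in Theorem~\ref{thm:tent} comes from the mean, the same inequality identifies the alternative that is easiest to detect.

\begin{corollary}\label{cor:local}
Let Assumption~\ref{ass:sheet} hold with constant $\sigma$, and let $\theta_1,\theta_2>0$. Consider the alternatives $\mu=\mu_0+n^{-1/2}g$, where $g$ has bounded variation, $\int_0^1g=0$ and $-\theta_2\le g\le\theta_1$. For every critical value, the limiting power of \eqref{eq:rule} is maximal if $g$ has a single jump from $\theta_1$ to $-\theta_2$ and is constant otherwise.
\end{corollary}

\section{Numerical Results}\label{sec:numerical}

The least favourable laws are explicit. For $t>0$ and $|y|\le x$, let
\[
\vartheta_t(x,y)=\sum_{k\in\mathbb Z}(-1)^k\exp\big(-2kx(kx-y)/t\big),
\]
and put $\vartheta_0=1$.

\begin{proposition}\label{prop:law}
Let $\tau$ be as in \eqref{eq:break}, with $\tau=0$ if $\kappa=\infty$. Put $u_*=1-\lambda(1-\tau)$ and $\nu=u_*(1-u_*)+(u_*-\tau)^2$. Then
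\[
\pr(T_{\lambda,\kappa}\le x)=\int_{-x}^x\vartheta_{u_*}(x,y)\,\vartheta_{1-u_*}(x,y)\,\varphi_\nu(y)\diff y .
\]
In particular, with $\rho=1-1/\kappa$,
\[
\pr(T_{0,\kappa}\le x)=\sum_{k\in\mathbb Z}(-1)^ke^{-2k^2x^2(1-\rho^2)}\big\{\Phi(x/\rho-2k\rho x)-\Phi(-x/\rho-2k\rho x)\big\}.
\]
\end{proposition}

The critical values in \eqref{eq:rule} require one further integration against the Kolmogorov distribution. Table~\ref{tab:values} evaluates the formulas for the classical test, in which $\sqrt nU_n$ is divided by a consistent estimator of $\|\sigma\|$. With the Kolmogorov quantile $1.358$, its asymptotic size is never below the nominal $5\%$. The size can reach $12.1\%$ if the long-run variance stays below twice its average, and its supremum over all profiles is $34.9\%$.

\begin{table}[ht]
\centering
\caption{Largest asymptotic size over $\Sc(\lambda,\kappa)$ of the CUSUM test with nominal level $5\%$, and smallest critical value that restores this level.}\label{tab:values}
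\smallskip
\begin{tabular}{l|cccccc}
\toprule
$(\lambda,\kappa)$ & constant $\sigma$ & $(0,\frac32)$ & $(\frac12,2)$ & $(0,2)$ & $(0,4)$ & $(0,\infty)$\\
\midrule
Size in \% & 5.0 & 7.5 & 9.0 & 12.1 & 23.4 & 34.9\\
Critical value & 1.36 & 1.44 & 1.49 & 1.56 & 1.86 & 2.24\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The mismatch between real time and variance time has an exact worst case for the CUSUM statistic, namely a single break in the variance. This yields a self-normalized test against general alternatives that needs no estimate of the variance profile, with critical values that cannot be lowered. It also shows that a study of size distortions over single breaks misses no worse profile asymptotically.

Unlike a consistent bootstrap, the test is in general conservative away from the least favourable profile. Two extensions remain open. We do not know whether $T_\sigma$ always increases stochastically when $\sigma$ is replaced by its monotone rearrangement. Theorem~\ref{thm:main} shows this for profiles with two values. Moreover, the proof uses the order of the real line, so multivariate time series require a different argument.

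\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

Fix $x>0$ and $I=[-x,x]$. For a step function $f$ on $[0,T]$, let $m_f(t)=\int_0^tf$, and let $\beta^T$ be a Brownian bridge on $[0,T]$. The transition density of the killed process from $z\in I$ to $y\in I$ is
\begin{equation}\label{eq:kernel}
\begin{split}
Q_f(z,y)={}&\varphi_T\big(y-z-m_f(T)\big)\\
&\times\pr\Big(z+\tfrac tT(y-z)+\beta^T(t)+m_f(t)-\tfrac tTm_f(T)\in I\ \text{ for all }t\le T\Big),
\end{split}
\end{equation}
and $p_f=Q_f(0,\cdot)$. Let $\check f(t)=f(T-t)$.

\begin{proposition}\label{prop:kernel}
Let $f$ and $g$ be step functions of positive length.
\begin{enumerate}
\item $Q_{fg}(z,y)=\int_IQ_f(z,w)Q_g(w,y)\diff w$ and $Q_f(z,y)=Q_{\check f}(-y,-z)$.
\item For $\theta\in\R$, it holds that $p_{\theta-f}(y)=\exp\big(\theta y+\theta m_f(T)-\theta^2T/2\big)\,p_f(-y)$.
\item The function $p(t,y)=p_{f[c]_t}(y)$ is smooth on $(0,\infty)\times I$, vanishes at $y=\pm x$, and solves $\partial_tp=\frac12\partial_y^2p-c\,\partial_yp$. As $t\downarrow0$, it converges to $p_f$ in $L^2(I)$. The first sentence also holds if $f$ has length zero.
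\item The function $p_f$ is positive on $(-x,x)$, and the boundary slopes
\[
p_f^\pm=\lim_{y\uparrow x}\frac{p_f(\pm y)}{x-y}
\]
exist in $(0,\infty)$. For bounded $t$, the slopes $p^\pm_{f[c]_t}$ are bounded away from $0$ and $\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first identity is the Markov property. The second identity and part~2 follow from \eqref{eq:kernel}, since the law of $\beta^T$ is invariant under time reversal and change of sign, and since the probability in \eqref{eq:kernel} is unchanged if a constant is added to $f$. Part~3 follows from the eigenfunction expansion
\[
Q_{[c]_t}(z,y)=e^{c(y-z)-c^2t/2}\sum_{j\ge1}e^{-\xi_j^2t/2}\psi_j(z)\psi_j(y),
\]
where $\xi_j=j\pi/(2x)$ and $\psi_j(y)=x^{-1/2}\sin(\xi_j(y+x))$. For constant $f$, the strong maximum principle and Hopf's boundary lemma show that $p_f/\psi_1$ is bounded away from $0$ and $\infty$. This property is preserved when $[c]_t$ is appended, uniformly for bounded $t$, because
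\[
\int_Ie^{cz}\psi_1(z)Q_{[c]_t}(z,y)\diff z=e^{-(c^2+\xi_1^2)t/2}\,e^{cy}\psi_1(y).
\]
Together with smoothness, this proves part~4.
\end{proof}

We shall also use a discretization. If the constraint in \eqref{eq:kernel} is imposed only at the times $kT/N$, $0<k<N$, one obtains the transition density of a killed Gaussian random walk. Since $I$ is closed and paths are continuous, these densities decrease to $Q_f(z,y)$ for all $z,y\in I$, as $N\to\infty$ along powers of two.

Let $\Lc$ be the convex cone of bounded measurable functions $\phi:\R\to[0,\infty)$ such that
\[
\phi(v)\ge\phi(v')\qquad\text{whenever }v'\ge|v|.
\]
This is the reflection inequality familiar from the method of moving planes \citep{gidas}.

\begin{proposition}\label{prop:cone}
The cone $\Lc$ contains all bounded non-negative functions that are non-increasing in $|v|$. It is closed under products, under the shifts $\phi\mapsto\phi(\cdot+a)$ with $a\ge0$, and under convolution with $\varphi_t$.
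\end{proposition}

\begin{proof}
The first two claims are immediate. For shifts, note that $v'\ge|v|$ implies $v'+a\ge|v+a|$. For convolutions, write $v=c-w$ and $v'=c+w$ with $c,w\ge0$. Then
\[
(\varphi_t*\phi)(v)-(\varphi_t*\phi)(v')=\int_0^\infty\big\{\phi(c-u)-\phi(c+u)\big\}\big\{\varphi_t(u-w)-\varphi_t(u+w)\big\}\diff u,
\]
and both factors in the integrand are non-negative.
\end{proof}

\subsection{Proof of Lemma \ref{lem:insert}}

We first move the inserted piece to time zero, by a standard total positivity argument \citep{karlin}. The remaining claim concerns a determinant of the type studied by \citet{karlinmcgregor}. We treat it in the sum and difference coordinates of two particles, a device known from correlation inequalities \citep{lebowitz}.

Let $f$ have length $T$, and put $g_0=[0]_\delta f$. Since $y\le y'$ and all densities are positive, the lemma follows by multiplying the inequalities
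\begin{align}
p_g(y)\,p_{g_0}(y')&\ge p_g(y')\,p_{g_0}(y),\label{eq:step1}\\
p_{g_0}(y)\,p_f(y')&\ge p_{g_0}(y')\,p_f(y).\label{eq:step2}
\end{align}

\medskip\noindent\textbf{Proof of \eqref{eq:step1}.}
For non-negative functions, write $\phi\preceq\psi$ if $\phi(z)\psi(z')\ge\phi(z')\psi(z)$ for all $z\le z'$. Two such relations can be multiplied. The relation is also preserved under convolution with $\varphi_t$. Indeed, for $w\le w'$,
\begin{multline*}
(\varphi_t*\phi)(w)(\varphi_t*\psi)(w')-(\varphi_t*\phi)(w')(\varphi_t*\psi)(w)\\
=\iint_{z<z'}\big\{\varphi_t(w-z)\varphi_t(w'-z')-\varphi_t(w'-z)\varphi_t(w-z')\big\}\big\{\phi(z)\psi(z')-\phi(z')\psi(z)\big\}\diff z\diff z',
\end{multline*}
where both factors are non-negative. Finally, $\id_{I-c}\preceq\id_{I-c'}$ if $c\ge c'$.

Since $f\ge0$, we have $m_g(t)\ge m_f((t-\delta)_+)=m_{g_0}(t)$ for all $t$, with equality at $t=T+\delta$. The process with drift $g$ is alive as long as $B(t)\in I-m_g(t)$. In the discretization, the density of $B(T+\delta)$ on this event is obtained from a Gaussian density by alternately multiplying with an indicator $\id_{I-m_g(t_k)}$ and convolving with a Gaussian density. The same holds for $g_0$. By induction, the first of the two resulting densities precedes the second in the relation $\preceq$. Shifting both by $m_f(T)$ and letting $N\to\infty$ gives \eqref{eq:step1}.

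\medskip\noindent\textbf{Proof of \eqref{eq:step2}.}
For $|v|+|w|\le x$, define
\[
A(v,w)=Q_f(v-w,y)\,Q_f(v+w,y')-Q_f(v-w,y')\,Q_f(v+w,y),
\]
which is odd in $w$. We have $p_{g_0}=\int_Ip_{[0]_\delta}(z)Q_f(z,\cdot)\diff z$, and $p_{[0]_\delta}$ is even. Hence
\[
p_{g_0}(y)p_f(y')-p_{g_0}(y')p_f(y)=\int_0^xp_{[0]_\delta}(z)\big\{A(-\tfrac z2,\tfrac z2)-A(\tfrac z2,\tfrac z2)\big\}\diff z.
\]
It suffices to show that
\begin{equation}\label{eq:A}
A(-w,w)\ge A(w,w)\qquad\text{for }0\le w\le x/2.
\end{equation}

Discretize with step size $\Delta=T/N$, and put $a_k=m_f(k\Delta)-m_f((k-1)\Delta)\ge0$. For $z\in\R$, let $Q_{N-1}(z,\cdot)=\varphi_\Delta(\cdot-z-a_N)$ and
\[
Q_{k-1}(z,\cdot)=\int_I\varphi_\Delta(z'-z-a_k)\,Q_k(z',\cdot)\diff z',\qquad k=N-1,\dots,1.
\]
Define $A_k$ on $\R^2$ in the same way as $A$, with $Q_k$ in place of $Q_f$. We claim that $A_k(\cdot,w)\in\Lc$ for all $k$ and all $w\ge0$.

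Put $\gamma=\varphi_{\Delta/2}$ and $\Gamma(w,w')=\gamma(w'-w)-\gamma(w'+w)$, which is non-negative for $w,w'\ge0$. Note that $\varphi_\Delta(a-b)\varphi_\Delta(a+b)=\frac12\gamma(a)\gamma(b)$. Write $y=\bar v-\bar w$ and $y'=\bar v+\bar w$. The assumption $y\le-|y'|$ means that $\bar v\le0\le\bar w$. Now
\[
A_{N-1}(v,w)=\tfrac12\,\Gamma(w,\bar w)\,\gamma(v+a_N-\bar v),
\]
which belongs to $\Lc$ as a function of $v$, since $a_N-\bar v\ge0$. For the induction step, substitute $v'-w'$ and $v'+w'$ for the two integration variables. Both lie in $I$ if and only if $|v'|+|w'|\le x$. As $A_k$ is odd in $w'$, we obtain
\[
A_{k-1}(v,w)=\int_0^x\Gamma(w,w')\,\Big(\gamma*\big\{\id(|\cdot|\le x-w')\,A_k(\cdot,w')\big\}\Big)(v+a_k)\diff w'.
\]
By Proposition~\ref{prop:cone}, the integrand belongs to $\Lc$ as a function of $v$, and the claim follows. In particular, $A_0(-w,w)\ge A_0(w,w)$. Letting $N\to\infty$ gives \eqref{eq:A}.\qed

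\subsection{Proof of Lemma \ref{lem:slide}}

The derivative of $p_{g_s}(0)$ with respect to $s$ is a difference of two positive terms, one for each endpoint of $I$. We show that their ratio is non-increasing in $s$, so that the derivative can only change its sign from positive to negative.

\medskip\noindent\textbf{Step 1: The derivative.}
For $s,r>0$ and $t\in[0,d]$, define
\[
P_s(t,y)=p_{f_1[0]_s[\theta]_t}(y),\qquad \tilde P_r(t,y)=p_{\check f_2[0]_r[\theta]_t}(y),
\]
and let $P_s^\pm(t)$ and $\tilde P_r^\pm(t)$ be their boundary slopes. Abbreviate $p(t,y)=P_s(t,y)$ and $u(t,y)=\tilde P_r(d-t,-y)$. By part~1 of Proposition~\ref{prop:kernel}, for every $t\in[0,d]$,
\begin{equation}\label{eq:F}
F(s,r):=p_{f_1[0]_s[\theta]_d[0]_rf_2}(0)=\int_Ip(t,y)\,u(t,y)\diff y .
\end{equation}
By part~3, $F$ is smooth on $(0,\infty)^2$. Let primes on $p$ and $u$ denote derivatives in $y$, and put $J(t)=\int_Ip'(t,y)u'(t,y)\diff y$. At $t=0$, we have $\partial_sp=\frac12p''$, and $u$ does not depend on $s$. Differentiating \eqref{eq:F} and integrating by parts yields $\partial_sF=-\frac12J(0)$. In the same way, $t=d$ yields $\partial_rF=-\frac12J(d)$.

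The function $J$ is continuous on $[0,d]$, since $J=-\int_Ip\,u''$ near $0$ and $J=-\int_Ip''u$ near $d$. For $0<t<d$,
\[
\partial_tp=\tfrac12p''-\theta p',\qquad\partial_tu=-\tfrac12u''-\theta u',
\]
and both time derivatives vanish at $y=\pm x$. Therefore,
\[
\frac{\mathrm d}{\mathrm dt}J=-\int_I\big(u''\,\partial_tp+p''\,\partial_tu\big)\diff y=\theta\int_I(p'u''+p''u')\diff y=\theta\big\{\omega^+(t)-\omega^-(t)\big\},
\]
where
\[
\omega^+(t)=P_s^+(t)\,\tilde P_r^-(d-t),\qquad\omega^-(t)=P_s^-(t)\,\tilde P_r^+(d-t).
\]
These functions are bounded away from $0$ and $\infty$ on $[0,d]$. With $\Omega^\pm(s,r)=\int_0^d\omega^\pm(t)\diff t$, we conclude that
\begin{equation}\label{eq:derivative}
\frac{\mathrm d}{\mathrm ds}F(s,L-s)=\frac\theta2\big\{\Omega^+(s,L-s)-\Omega^-(s,L-s)\big\},\qquad0<s<L.
\end{equation}

\medskip\noindent\textbf{Step 2: The ratio $\omega^+/\omega^-$ is non-decreasing in $t$.}
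Let $t<t'$ and $f=f_1[0]_s[\theta]_t$. The function $\theta-f$ is non-negative, and appending $[\theta]_{t'-t}$ to $f$ amounts to appending $[0]_{t'-t}$ to $\theta-f$. Apply Lemma~\ref{lem:insert} to $\theta-f$ at the points $-y$ and $y$, where $0<y<x$. By part~2 of Proposition~\ref{prop:kernel}, this gives
\[
\frac{P_s(t',y)}{P_s(t,y)}\ge\frac{P_s(t',-y)}{P_s(t,-y)}.
\]
Letting $y\uparrow x$ shows that $P_s^+/P_s^-$ is non-decreasing. The same holds for $\tilde P_r^+/\tilde P_r^-$. Hence both factors of
\[
\frac{\omega^+(t)}{\omega^-(t)}=\frac{P_s^+(t)}{P_s^-(t)}\cdot\frac{\tilde P_r^-(d-t)}{\tilde P_r^+(d-t)}
\]
are non-decreasing in $t$.

\medskip\noindent\textbf{Step 3: The ratio $\Omega^+/\Omega^-$ is non-increasing in $s$.}
Fix $s<s'$ and $r$, and put $R^\pm(t)=P_{s'}^\pm(t)/P_s^\pm(t)$. The drift of $P_{s'}(t,\cdot)$ arises from that of $P_s(t,\cdot)$ by inserting $[0]_{s'-s}$. Applying Lemma~\ref{lem:insert} and letting $y\downarrow-x$ gives
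\begin{equation}\label{eq:domination}
P_{s'}(t,y')\le R^-(t)\,P_s(t,y')\qquad\text{for all }y'\in I.
\end{equation}
This has two consequences. First, $R^+(t)\le R^-(t)$. Second, integrating \eqref{eq:domination} against $Q_{[\theta]_{t'-t}}$ gives $P_{s'}(t',\cdot)\le R^-(t)P_s(t',\cdot)$ for $t'>t$, so that $R^-$ is non-increasing.

Let $\omega^\pm$ belong to the pair $(s,r)$. By Step~2 and Chebyshev's integral inequality, the functions $R^-$ and $\omega^+/\omega^-$ have non-positive covariance under the probability density $\omega^-/\Omega^-(s,r)$. Therefore,
\[
\Omega^+(s',r)=\int_0^dR^+\omega^+\le\int_0^dR^-\omega^+\le\frac{\Omega^+(s,r)}{\Omega^-(s,r)}\int_0^dR^-\omega^-=\frac{\Omega^+(s,r)}{\Omega^-(s,r)}\,\Omega^-(s',r),
\]
as claimed.

\medskip\noindent\textbf{Step 4: Conclusion.}
Exchanging $(f_1,s)$ with $(\check f_2,r)$ exchanges $\Omega^+$ with $\Omega^-$. So Step~3 also shows that $\Omega^+/\Omega^-$ is non-decreasing in $r$. Consequently, $\Omega^+(s,L-s)/\Omega^-(s,L-s)$ is non-increasing in $s$. By \eqref{eq:derivative}, there is an $s_0\in[0,L]$ such that $s\mapsto p_{g_s}(0)$ is non-decreasing on $(0,s_0)$ and non-increasing on $(s_0,L)$. This function is continuous on $[0,L]$ by \eqref{eq:kernel} and the Cameron--Martin formula, because $s\mapsto g_s$ is continuous in $L^2$. Its minimum is therefore attained at $0$ or $L$.\qed

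\subsection{Proof of Theorems \ref{thm:tent} and \ref{thm:main}}

\noindent\textbf{Proof of Theorem \ref{thm:tent}.}
Fix $x>0$. Put $\theta=\theta_1+\theta_2$ and $f=h'+\theta_2$, so that $0\le f\le\theta$ and $\int_0^1f=\theta_2$. First let $f$ be a step function with values in $\{0,\theta\}$. By \eqref{eq:kernel},
\begin{equation}\label{eq:link}
p_f(0)=\varphi_1(\theta_2)\,\pr(\|\beta+h\|_\infty\le x).
\end{equation}
Call a maximal interval of constancy a run. If $f$ has at least three runs, then three consecutive runs have the values $0,\theta,0$ or $\theta,0,\theta$. In the first case, Lemma~\ref{lem:slide} yields a rearrangement $\tilde f$ of $f$ with fewer runs and $p_{\tilde f}(0)\le p_f(0)$. In the second case, we apply the lemma to $\theta-f$ and reach the same conclusion, because $p_{\theta-f}(0)/p_f(0)$ is invariant under rearrangements by part~2 of Proposition~\ref{prop:kernel}.

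After finitely many steps, we arrive at $f_*=[\theta]_{\theta_2/\theta}[0]_{\theta_1/\theta}$ or at $\check f_*$. By part~1 of Proposition~\ref{prop:kernel}, $p_{f_*}(0)=p_{\check f_*}(0)$. Since $f_*=h_*'+\theta_2$, it follows from \eqref{eq:link} that
\[
\pr(\|\beta+h\|_\infty\le x)\ge\pr(\|\beta+h_*\|_\infty\le x).
\]

For general $h$, replace $f$ on each interval $[(j-1)/N,j/N]$ by the function with the same integral that equals first $\theta$ and then $0$. The corresponding trend $h_N$ satisfies $\|h_N-h\|_\infty\le\theta/N$. Hence
\[
\pr(\|\beta+h\|_\infty\le x+\theta/N)\ge\pr(\|\beta+h_N\|_\infty\le x)\ge\pr(\|\beta+h_*\|_\infty\le x),
\]
and $N\to\infty$ completes the proof.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}.}
We may assume that $\|\sigma\|=1$. First let $\lambda>0$. Then $M(s)=\int_0^s\sigma^2$ is an increasing bijection of $[0,1]$, and its inverse is Lipschitz with derivative in $[\kappa^{-1},\lambda^{-1}]$. The processes $\int_0^{\cdot}\sigma\diff B$ and $B\circ M$ have the same law. Substituting $u=M(s)$ and writing $B(u)=\beta(u)+uZ$, we obtain
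\begin{equation}\label{eq:timechange}
T_\sigma\eqd\sup_{u\in[0,1]}|B(u)-M^{-1}(u)B(1)|=\|\beta+Zh\|_\infty,\qquad h(u)=u-M^{-1}(u).
\end{equation}
Here $h(0)=h(1)=0$ and $-(\lambda^{-1}-1)\le h'\le1-\kappa^{-1}$. For $z\ne0$, the symmetry of $\beta$ and Theorem~\ref{thm:tent}, applied to $|z|h$, give
\[
\|\beta+zh\|_\infty\lest\|\beta+zh_{\lambda,\kappa}\|_\infty .
\]
By the inequality of \citet{anderson}, a translation does not increase the centered Gaussian measure of a symmetric convex set, so $\|\beta\|_\infty\lest\|\beta+zh\|_\infty$. Integrating over $z$ proves both bounds. For $\sigma=\sigma_*$, the function $h$ in \eqref{eq:timechange} equals $h_{\lambda,\kappa}$, and for constant $\sigma$ it vanishes.

Now let $\lambda=0$. By Doob's inequality, $T_\sigma$ is continuous in probability as a function of $\sigma\in L^2\setminus\{0\}$. The profiles defined by $\sigma_m^2=(1-1/m)\sigma^2+1/m$, $m\ge2$, lie in $\Sc(1/m,\kappa)$. They converge to $\sigma$ in $L^2$, since $(\sigma_m-\sigma)^2\le|\sigma_m^2-\sigma^2|$. Further, $h_{1/m,\kappa}$ agrees with $h_{0,\kappa}$ on an interval $[0,u_m]$ with $u_m\to1$. On $[u_m,1]$,
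\[
|\beta+Zh_{1/m,\kappa}|\le\sup_{u\ge u_m}|\beta(u)|+|Z|h_{0,\kappa}(1)\le o(1)+T_{0,\kappa}.
\]
Thus $T_{1/m,\kappa}\to T_{0,\kappa}$ almost surely. The stochastic order is preserved under weak limits, so both bounds extend to $\lambda=0$. For $\sigma=\sigma_*$ and $\lambda=0$, the substitution $u=\kappa s$ turns the process in \eqref{eq:T} on $[0,\tau]$ into $\beta+Zh_{0,\kappa}$. On $[\tau,1]$ it equals $(1-s)Z$, whose modulus decreases. Hence $T_{\sigma_*}\eqd T_{0,\kappa}$.

For the last claim, let $\kappa<\infty$. Interpolate $\sigma_*^2$ linearly on $[\tau-1/m,\tau+1/m]$, multiply the result by $1-1/m$, and add $1/m$. For large $m$, the square root is a positive Lipschitz profile in $\Sc(\lambda,\kappa)$, and it converges to $\sigma_*$ in $L^2$. For $\kappa=\infty$, take a diagonal sequence, using that $h_{\lambda,\kappa}\to h_{\lambda,\infty}$ uniformly as $\kappa\to\infty$.\qed

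\subsection{Proof of Results from Sections \ref{sec:test} and \ref{sec:numerical}}

\noindent\textbf{Proof of Corollary \ref{cor:test}.}
Let $C_k=\sum_{j=1}^{\ell_n}\mu\big(((j-1)b_n+k)/n\big)$, and let $\bar C$ be the average of $C_1,\dots,C_{b_n}$. The blocks are disjoint, so $|C_k-C_{k'}|\le\mathrm{TV}(\mu)$. Hence, uniformly in $k$,
\[
\sqrt n\,\Big|\ex\Big[S_n\big(\tfrac{k\ell_n}n,1\big)-\tfrac k{b_n}S_n\big(\tfrac{b_n\ell_n}n,1\big)\Big]\Big|=\frac1{\sqrt n}\Big|\sum_{i=1}^k(C_i-\bar C)\Big|\le\frac{b_n\mathrm{TV}(\mu)}{\sqrt n}\to0.
\]
The points $k\ell_n/n$ and $k/b_n$ differ by at most $b_n/n$ and become dense in $[0,1]$. By Assumption~\ref{ass:sheet} and continuity of $G$, it follows under both hypotheses that
\[
\sqrt nD_n\convw\sup_{t\in[0,1]}|G(t,1)-tG(1,1)|,
\]
jointly with the convergence in Assumption~\ref{ass:sheet}. The process $G(t,1)-tG(1,1)$ has covariance $\|\sigma\|^2(t\wedge t'-tt')$. It is uncorrelated with $G(1,\cdot)$ and hence independent of it. Moreover, by Assumption~\ref{ass:mean},
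\begin{equation}\label{eq:bias}
\ex[S_n(1,s)-sS_n(1,1)]=\int_0^s\mu-s\int_0^1\mu+O(1/n),
\end{equation}
uniformly in $s$. Under $H_0$, we obtain $U_n/D_n\convw T_\sigma/\|\tilde\beta\|_\infty$, with independent numerator and denominator. Since $\|\tilde\beta\|_\infty$ has a positive density on $(0,\infty)$, this ratio and $T_{\lambda,\kappa}/\|\tilde\beta\|_\infty$ have continuous distribution functions that increase strictly on $(0,\infty)$. Parts~1 and~2 now follow from Theorem~\ref{thm:main} by conditioning on $\tilde\beta$. In part~3, $\sqrt nU_n\to\infty$ in probability by \eqref{eq:bias}, while $\sqrt nD_n$ is tight.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:local}.}
By the preceding proof, $U_n/D_n\convw\|\beta+h\|_\infty/\|\tilde\beta\|_\infty$ with $h(s)=\sigma^{-1}\int_0^sg$. Apply Theorem~\ref{thm:tent} with the slopes $\theta_1/\sigma$ and $\theta_2/\sigma$, conditionally on $\tilde\beta$.\qed

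\medskip\noindent\textbf{Proof of Proposition \ref{prop:law}.}
The function $h_{\lambda,\kappa}$ is linear on $[0,u_*]$ and on $[u_*,1]$, and $h_{\lambda,\kappa}(u_*)=u_*-\tau$. So $Y=\beta+Zh_{\lambda,\kappa}$ satisfies $Y(u_*)\sim\mathcal N(0,\nu)$. On each of the two intervals, $Y$ minus its linear interpolation equals $\beta$ minus its linear interpolation. These two processes are independent Brownian bridges, and they are independent of $(\beta(u_*),Z)$. Given $Y(u_*)=y$, the path therefore consists of two independent bridges between $0$ and $y$, of lengths $u_*$ and $1-u_*$. The second is absent if $\lambda=0$. By the reflection principle, such a bridge of length $t$ stays in $[-x,x]$ with probability
\[
\frac{1}{\varphi_t(y)}\sum_{k\in\mathbb Z}(-1)^k\varphi_t(y-2kx)=\vartheta_t(x,y),\qquad|y|\le x.
\]
This proves the first formula. For $\lambda=0$, we have $u_*=1$ and $\nu=\rho^2$, and termwise integration gives the second.\qed

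\end{document}
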